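# A Short Proof of the Baratchart–Berthod–Pottier Theorem on Positive Generalized Polynomials under $l^p$ Constraints

Claude

*Autonomous unpublished manuscript*

Baratchart, Berthod and Pottier determined all the points where a generalized polynomial with non-negative coefficients, of degree at most $p$, is largest on the non-negative part of the $l^p$-sphere. Their theorem is proved here, for every $p>0$, from one sum-of-squares identity and one estimate along a segment. A condition missing from one of its clauses is supplied. The same two steps give all the maximizers on a product of such spheres.

*Keywords:* constrained optimization, generalized polynomials, concavity, irreducible decomposition, Perron–Frobenius theory

## 1. Introduction

The purpose of this paper is to simplify the proof of the main result of [1]. That result concerns a polynomial $P$ with non-negative coefficients and non-negative real exponents, of degree at most $p$, to be maximized over the non-negative vectors of unit $l^p$ norm. The problem is concave in the variables $x_i^p$ [1, Theorem 5.2]. Its solution is unique and positive if no proper irreducible component of $P$ is homogeneous of degree $p$ [1, Theorem 5.4]. In the remaining cases, the solutions can be listed explicitly [1, Theorem 5.7].

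We prove all three statements under the original hypotheses, with one necessary correction explained in Remark 5.4. The idea is to add to the graph of $P$ one vertex, which records the terms of degree less than $p$. Reducibility and lack of homogeneity then become a single question of connectedness. Positivity and uniqueness can be settled on any convex set containing a positive vector, and this is enough to assemble the components without studying how the optimal value varies with the radius of the sphere.

Earlier proofs are discussed in Section 2, and notation is fixed in Section 3. Concavity is established in Section 4 and the maximizers are found in Section 5. Section 6 treats products of spheres.

## 2. Some background: earlier proofs

In [1], Theorem 5.7 rests on nine preliminary statements. Concavity comes from subhomogeneous functions, a conjugation of the Hessian and Gerschgorin's theorem, with further arguments to identify the kernel. To combine the components, the authors use the implicit function theorem on a bordered Hessian, and then prove that the optimal value is a smooth and strictly concave function of the $p$-th power of the radius. We know of no other proof of the complete statement.

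Special cases have been proved again in the spectral theory of hypergraphs and tensors. For homogeneous polynomials with integer exponents, positivity of maximizers is obtained by perturbation in Cooper and Dutle [3, Lemma 3.3] and Nikiforov [8, Theorem 10]. For weighted uniform hypergraphs, Nikiforov [7, Section 5.2] obtains uniqueness from the generalized Cauchy–Schwarz and power mean inequalities; Liu and Lu [6] certify optimality with related inequalities. Friedland, Gaubert and Han [4, Theorem 4.1] treat weakly irreducible polynomial maps, homogeneous or not, by invoking nonlinear Perron–Frobenius theorems; see also [5] for tensors. These results do not cover arbitrary real exponents, nor the competition between homogeneous components of degree $p$ and the rest of $P$, which is the subject of [1, Theorem 5.7].

Our ingredients have precedents. The change of variables and the splitting of the optimal value among the components come from [1]. Identity (4.1) is a weighted form of the textbook computation of the Hessian of a geometric mean [2, Section 3.1.5], written with the familiar ground-state substitution $v_i=y_iu_i$. The extra vertex is a form of homogenization, a device also used in [4]. The perturbation in Proposition 5.1(i) is adapted from [3], and its principle is already in [1, Proposition 5.3]. What we add is the arrangement: both computations are read off the same enlarged graph, and the passage to the reducible case becomes a first-order test at one point.

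## 3. Preliminaries and notation

We write $\mathbb R^n_+$ for the non-negative vectors and $\mathcal P_n$ for the *positive* ones, those with all coordinates positive. The restriction of $x$ to a set of indices $J$ is $x_J$. For $x\in\mathbb R_+^n$, we put $|x|=\sum_i x_i$ and $\|x\|_p=(\sum_i x_i^p)^{1/p}$.

Throughout, $p>0$ is a real number and
$$
P(x)=\sum_{\alpha\in A}c_\alpha x^\alpha,\qquad c_\alpha>0,\quad 0<|\alpha|\le p, \tag{3.1}
$$
where $A\subset\mathbb R^n_+$ is finite, $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and $0^0=1$. A constant term would not affect the maximizers and is omitted. We allow $P=0$.

Join two distinct indices $i,j\in\{1,\dots,n\}$ when $\alpha_i\alpha_j>0$ for some $\alpha\in A$. The connected components $I_1,\dots,I_k$ of this graph give the *irreducible decomposition*
$$
P(x)=\sum_{\ell=1}^kP_{I_\ell}(x_{I_\ell}).
$$
The components $P_{I_\ell}$ are called *proper* if $k\ge2$. We number them so that those which are homogeneous of degree $p$ are the first $s$, where $0\le s\le k$. A variable absent from $P$ gives a zero component, which counts as homogeneous of degree $p$. We put $K=I_{s+1}\cup\dots\cup I_k$ and $P_K=\sum_{\ell>s}P_{I_\ell}$.

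The substitution $y_i=x_i^p$ is a homeomorphism of $\mathbb R^n_+$ and a diffeomorphism of $\mathcal P_n$. It turns the sphere $S(r)=\{x\in\mathbb R_+^n:\|x\|_p=r\}$ into the simplex $|y|=r^p$, and $P(x)$ into
$$
\Phi(y)=\sum_{\beta\in B}b_\beta y^\beta,\qquad B=A/p,\quad b_\beta=c_{p\beta}.
$$
A positive $x\in S(r)$ is a *critical point* of $P$ on $S(r)$ exactly when
$$
\frac{\partial\Phi}{\partial y_i}(y)=\frac1p\,x_i^{1-p}\,\frac{\partial P}{\partial x_i}(x) \tag{3.2}
$$
does not depend on $i$.

We now add the extra vertex. For $\beta\in B$, put $\beta_0=1-|\beta|$, so that $\beta_0,\beta_1,\dots,\beta_n$ are non-negative with sum $1$. Let $\Gamma$ be the graph on $\{0,1,\dots,n\}$ in which distinct $i,j$ are joined when $\beta_i\beta_j>0$ for some $\beta\in B$. The vertex $0$ has a neighbour in $I_\ell$ exactly when $P_{I_\ell}$ has a term of degree less than $p$. Therefore
$$
\text{the connected components of }\Gamma\text{ are }\ I_1,\dots,I_s\ \text{ and }\ K\cup\{0\}. \tag{3.3}
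$$

Finally, we recall the first-order test [2, Section 4.2.3]. Let $\Psi$ be concave on $\mathbb R^n_+$ and differentiable on $\mathcal P_n$, and let $C\subset\mathbb R^n_+$ be convex. A point $w\in C\cap\mathcal P_n$ maximizes $\Psi$ on $C$ if and only if
$$
\nabla\Psi(w)\cdot(y-w)\le0\qquad\text{for all }y\in C. \tag{3.4}
$$
If $C$ is the intersection of $\mathbb R^n_+$ with an affine subspace, this says that $w$ is a critical point of $\Psi$ on $C$.

## 4. Concavity from a sum of squares

The following result is [1, Theorem 5.2], stated for $\Phi$.

**Theorem 4.1.** *The function $\Phi$ is concave on $\mathbb R^n_+$. For $y\in\mathcal P_n$, the kernel of $D^2\Phi(y)$ consists of the vectors $v$ such that $v_K=0$ and $v_{I_\ell}$ is a multiple of $y_{I_\ell}$ for each $\ell\le s$. In particular, $\Phi$ is strictly concave on $\mathcal P_n$ if and only if $s=0$, and $D^2\Phi$ is then negative definite.*

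**Proof.** Given $y\in\mathcal P_n$ and $v\in\mathbb R^n$, put $u_0=0$ and $u_i=v_i/y_i$ for $i\ge1$. At $t=0$, the first two derivatives of $\log\,(y+tv)^\beta$ are $\sum\beta_iu_i$ and $-\sum\beta_iu_i^2$. The second derivative of $(y+tv)^\beta$ there is thus $y^\beta\big[(\sum\beta_iu_i)^2-\sum\beta_iu_i^2\big]$. Since $\beta_0+\dots+\beta_n=1$, this gives
$$
D^2\Phi(y)[v,v]=-\sum_{\beta\in B}b_\beta y^\beta\sum_{0\le i<j\le n}\beta_i\beta_j\,(u_i-u_j)^2. \tag{4.1}
$$
Hence $\Phi$ is concave on $\mathcal P_n$, and on $\mathbb R^n_+$ by continuity.

The form being semidefinite, $v$ lies in its kernel exactly when (4.1) vanishes, that is, when $u$ is constant on each component of $\Gamma$. By (3.3) and $u_0=0$, this is the stated condition. If $s=0$, the kernel is trivial. If $s\ge1$, then $\Phi$ varies affinely when $y_{I_1}$ is rescaled, so it is not strictly concave. $\square$

**Remark 4.2.** Although we shall not need it, the more general Theorem 4.2 of [1] follows in the same way. Let $f$ be $C^2$ on $\mathcal P_n$, with partial derivatives $f_i$ and $f_{ij}$, and let $F(y)=f(x)$, where now any $p\neq0$ is allowed. Differentiating twice along $x_i(t)=x_i(1+tu_i)^{1/p}$ gives
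$$
\begin{aligned}
p^2D^2F(y)[v,v]&=\sum_{i,j}x_ix_jf_{ij}u_iu_j-(p-1)\sum_ix_if_iu_i^2\\
&=-\sum_{i<j}x_ix_jf_{ij}(u_i-u_j)^2-\sum_ix_ie_iu_i^2,
\end{aligned}
$$
where $e_i=(p-1)f_i-\sum_jx_jf_{ij}$ and all indices run from $1$ to $n$. If the $f_{ij}$ and $e_i$ are non-negative at $x$, the form is non-positive. It then vanishes exactly when $u$ is constant on each component of the graph $\{f_{ij}>0\}$ and is zero on each component containing an index with $e_i>0$.

## 5. Maximization on the $l^p$-sphere in degree at most $p$

We turn to the problem of finding all the arguments of
$$
\max_{x\in S(1)}P(x), \tag{5.1}
$$
with $P$ as in (3.1). Solutions exist by compactness. We begin with two properties for which the shape of the constraint hardly matters.

**Proposition 5.1.** *Let $C\subset\mathbb R^n_+$ be a convex set containing a positive vector, and let $y$ maximize $\Phi$ on $C$.*

(i) *The set $Z=\{i:y_i=0\}$ is a union, possibly empty, of some of the sets $I_1,\dots,I_s$.*

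(ii) *If $y'$ is another maximizer, then $y'_K=y_K$, and $y_{I_\ell}$, $y'_{I_\ell}$ are linearly dependent for each $\ell\le s$.*

**Proof.** (i) Take a positive $w\in C$, and put $y(t)=(1-t)y+tw$ for $0<t<1$. Since $|\beta|\le1$, we have $y(t)^\beta\ge(1-t)y^\beta$ for every $\beta\in B$. Suppose $\gamma\in B$ satisfies $\theta:=\sum_{i\in Z}\gamma_i>0$. Then $y^\gamma=0$, so
$$
\Phi(y)\ \ge\ \Phi(y(t))\ \ge\ (1-t)\Phi(y)+b_\gamma\,y(t)^\gamma .
$$
Thus $y(t)^\gamma=O(t)$ as $t\to0$. But $y(t)^\gamma/t^\theta$ has a positive limit, so $\theta\ge1$. As $\gamma_0+\dots+\gamma_n=1$, we get $\gamma_j=0$ for every $j\in\{0,\dots,n\}\setminus Z$. Hence no edge of $\Gamma$ leaves $Z$. Since $0\notin Z$, the claim follows from (3.3).

(ii) By concavity, $\Phi$ is constant on the segment $[y,y']$, and the midpoint $\bar y$ is a maximizer. By (i), its zero coordinates fill certain sets $I_\ell$ with $\ell\le s$. Both $y$ and $y'$ vanish there, so we may delete these variables and components and assume that $\bar y$ is positive. Then $D^2\Phi(\bar y)[v,v]=0$ for $v=(y'-y)/2$. Theorem 4.1 shows that $v_K=0$ and that $v_{I_\ell}$ is a multiple of $\bar y_{I_\ell}$ for $\ell\le s$. As $y=\bar y-v$ and $y'=\bar y+v$, we are done. $\square$

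This gives [1, Theorem 5.4] at once.

**Theorem 5.2.** *Suppose that no proper irreducible component of $P$ is homogeneous of degree $p$, and let $r>0$. Then $P$ has exactly one maximizer on $S(r)$. It is positive, and it is the only critical point of $P$ on $S(r)\cap\mathcal P_n$.*

**Proof.** Either $s=0$ or $s=k=1$. Apply Proposition 5.1 to the simplex $|y|=r^p$. In both cases (i) shows that a maximizer, being nonzero, is positive. By (ii), two maximizers are equal if $s=0$. If $s=k=1$, they are proportional with the same sum, hence again equal. Positive maximizers and critical points coincide by (3.4). $\square$

Theorem 5.2 settles the case $s=0$, so assume now that $s\ge1$. For $\ell\le s$, let $z_\ell$ be the positive maximizer of $P_{I_\ell}$ on its unit sphere, given by Theorem 5.2, and put $M_\ell=P_{I_\ell}(z_\ell)$. Let $M=\max_{\ell\le s}M_\ell$, and number the components so that $M_\ell=M$ exactly for $\ell\le m$.

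If $K\ne\emptyset$, Theorem 5.2 also applies to $P_K$. Let $z_K(r)$ be its maximizer on the sphere of radius $r$, with $z_K(0)=0$, and put
$$
g(r)=(1-r^p)M+P_K(z_K(r)),\qquad
\lambda=z_i^{1-p}\,\frac{\partial P_K}{\partial x_i}(z)\quad\text{at }z=z_K(1).
$$
Since $z_K(1)$ is critical, $\lambda$ does not depend on $i\in K$. If $K=\emptyset$, we set $r_0=0$ and disregard all terms indexed by $K$. We can now prove the main result, [1, Theorem 5.7].

**Theorem 5.3.** *Let $P$ be as in* (3.1), *with $s\ge1$.*

(a) *If $K\neq\emptyset$, then $g$ has a unique maximizer $r_0$ on $[0,1]$. It satisfies $r_0>0$, and $r_0=1$ if and only if $\lambda\ge pM$.*

(b) *The solutions to* (5.1) *are exactly the vectors given by*
$$
x_{I_\ell}=\mu_\ell z_\ell\ \ (\ell\le m),\qquad x_{I_\ell}=0\ \ (m<\ell\le s),\qquad x_K=z_K(r_0), \tag{5.2}
$$
*where $\mu_\ell\ge0$ and $\sum_{\ell\le m}\mu_\ell^p=1-r_0^p$.*

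(c) *The solution is unique if and only if $m=1$ or $r_0=1$. Some solution is positive if and only if $m=s$ and $r_0<1$. All solutions are positive if and only if $s=1$ and $r_0<1$; the unique solution is then the only critical point of $P$ on $S(1)\cap\mathcal P_n$.*

**Proof.** For $x\in S(1)$, put $\mu_\ell=\|x_{I_\ell}\|_p$ and $r=\|x_K\|_p$. By homogeneity,
$$
P(x)\ \le\ \sum_{\ell\le s}\mu_\ell^pM_\ell+P_K(z_K(r))\ \le\ g(r).
$$
By the uniqueness in Theorem 5.2, equality holds throughout exactly when $x$ has the form (5.2) with $r$ in place of $r_0$. If $K=\emptyset$, then $r=0$, the bound is $M$, and (b) follows.

Let $K\neq\emptyset$. Equality can be attained for every $r\in[0,1]$, so the solutions are the vectors of that form for which $r$ maximizes $g$. By Proposition 5.1, all solutions have the same $x_K$, and it is positive. Hence $g$ has just one maximizer $r_0$, and $r_0>0$. This proves (b) and the first part of (a).

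Next, write $\Phi_K(y)=P_K(x_K)$ for $y\in\mathbb R^K_+$, and consider the concave function $\Psi(y)=\Phi_K(y)+M(1-|y|)$. Its maximum on $|y|=r^p$ is $g(r)$. So $r_0=1$ exactly when the positive point $w$ corresponding to $z_K(1)$ maximizes $\Psi$ on $\{|y|\le1\}$. By (3.2), every partial derivative of $\Psi$ at $w$ equals $\lambda/p-M$. The test (3.4) therefore reads
$$
(\lambda/p-M)(|y|-1)\le0\qquad\text{whenever }|y|\le1,
$$
which means $\lambda\ge pM$. This completes (a).

The three equivalences in (c) are read from (5.2), because the $z_\ell$ and $z_K(r_0)$ are positive. The assertion on critical points follows from (3.4). $\square$

**Remark 5.4.** In [1, Theorem 5.7], the condition printed for the existence of a positive solution is $m=s$ alone. The requirement $r_0<1$ must be added, as the description of the solutions given there also shows. For example, take $p=2$ and $P=x_1^2+2x_2$, so that $m=s=1$. On $S(1)$ we have $P=2-(1-x_2)^2$, and the only solution is $(0,1)$.

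## 6. Extension to products of spheres

Let $J_1,\dots,J_d$ be a partition of $\{1,\dots,n\}$ into nonempty sets. With $P$ still as in (3.1), consider
$$
\max\{P(x):\ x\in\mathbb R^n_+,\ \|x_{J_i}\|_p=1\text{ for }1\le i\le d\}. \tag{6.1}
$$
In the variables $y$, the constraint set is a product $C$ of simplices, to which Proposition 5.1 applies as it stands. We thus recover [1, Proposition 6.1 and Theorem 6.2].

**Theorem 6.1.** *The set of solutions to* (6.1) *is nonempty, compact and connected. Its positive elements are the critical points of $P$ on the positive part of the constraint set. All solutions have the same $x_K$, and the zero coordinates of each fill some of the sets $I_1,\dots,I_s$. If no proper irreducible component of $P$ is homogeneous of degree $p$, the solution is unique and positive.*

**Proof.** The maximizers of the continuous concave function $\Phi$ on $C$ form a nonempty compact convex set, homeomorphic to the set of solutions. The second assertion follows from (3.4), and the third from Proposition 5.1. The last follows as in Theorem 5.2, since $|y|=d$ on $C$. $\square$

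For Problem (6.1), the paper [1] gives sufficient conditions for uniqueness and does not describe all the solutions. A few more lines do so, in terms of one solution of largest support. Such a solution $x^*$ exists: choose one maximizer of $\Phi$ for each support that occurs, and average them. Put
$$
L=\{\ell\le s:x^*_{I_\ell}\ne0\},\qquad a_\ell=\big(\|x^*_{I_\ell\cap J_i}\|_p^p\big)_{1\le i\le d}\in\mathbb R^d .
$$

**Proposition 6.2.** *The solutions to* (6.1) *are the vectors obtained from $x^*$ by multiplying each block $x^*_{I_\ell}$, $\ell\in L$, by $t_\ell^{1/p}$, where*
$$
t_\ell\ge0,\qquad\sum_{\ell\in L}(t_\ell-1)\,a_\ell=0. \tag{6.2}
$$
*In particular, the solution is unique if and only if the $a_\ell$, $\ell\in L$, are linearly independent.*

**Proof.** By Proposition 5.1(ii) and the choice of $x^*$, every solution is such a rescaling, and (6.2) expresses the constraints. Conversely, the value of $P$ at the rescaled vector is an affine function of $t$, which is largest on the set (6.2) at $\mathbf 1=(1,\dots,1)$. If $t$ satisfies (6.2), so does $\mathbf 1-\varepsilon(t-\mathbf 1)$ for small $\varepsilon>0$. The affine function is therefore constant on this set. Finally, since $\mathbf 1$ is positive, it is the only point of the set exactly when the $a_\ell$ are independent. $\square$

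**Remark 6.3.** This contains the triangular criterion of [1, Proposition 6.4]. Suppose that, for each $\ell\le s$, some $J_i$ meets $I_\ell$ but none of $I_1,\dots,I_{\ell-1}$. Then each $a_\ell$ with $\ell\in L$ has a positive entry where all the preceding ones vanish, so these vectors are independent.

## 7. Conclusion

For non-negative coefficients and degree at most $p$, the description of the maximizers comes down to two facts about the graph $\Gamma$. No edge leaves the zero set of a maximizer, and a direction in which $\Phi$ is flat rescales both ends of every edge at the same rate. Subhomogeneous functions, eigenvalue localization and the implicit function theorem are not needed. The smooth dependence on the radius, established in [1, Lemmas 5.5 and 5.6] as a step towards the main theorem, is neither used nor reproved here. Both facts rely on $\beta_0\ge0$, so the method says nothing about degrees greater than $p$.
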